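# A Sharp Threshold for the Weight Norms of Transformers Computing Sparse Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based generalization bounds for Transformers can be made free of the sequence length $T$, but the norms needed to solve a task may themselves depend on $T$. We determine this dependence for the majority of $s$ out of $T$ bits. The model is a single layer Transformer with $H$ heads, embedding dimension $d$, any hidden width, and the best positional encoding. If $s\le H\lfloor d/2\rfloor$, the required norm is $T^{\Theta(\lceil s/H\rceil/d)}$. Otherwise it is $\exp(T^{\Theta(1/d)})$. In the second case, over a wide range of smaller norms, the best accuracy converges to that of a predictor that sees exactly $H\lfloor d/2\rfloor$ of the relevant bits. With the standard sinusoidal encoding, a head accounts for at most four bits, whatever the dimension.

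## 1 INTRODUCTION

A Transformer (Vaswani et al., 2017) uses the same parameters at every sequence length, so one may hope that long inputs carry no statistical cost. Trauger and Tewari (2024) proved generalization bounds that depend on the weight norms and have no explicit dependence on the length $T$. They also trained a single layer Transformer on sparse majority, with the embedding dimension held fixed, and saw no growth in the norms up to $T=200$.

Such a bound is length independent on a task only if the task can be solved with norms that stay bounded. This paper therefore asks how large the weights must be for a Transformer of fixed dimension to compute sparse majority at length $T$.

*Our main result is that the required norm is polynomial in $T$ when the sparsity is at most $H\lfloor d/2\rfloor$, and is $\exp(T^{\Theta(1/d)})$ as soon as the sparsity is larger.* In both regimes we find the exponent up to an absolute constant factor. The lower bounds hold for every positional encoding, for any Lipschitz map after the attention, and on uniformly random inputs. Above the threshold we also find the exact accuracy at which the model plateaus.

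Section 2 sets up the problem. Section 3 shows that a head reads a small fraction of the positions individually and retains only a short summary of the rest. Section 4 gives the main theorem and shows that a second layer removes the threshold. Section 5 treats the sinusoidal encoding, including the configuration in the experiment of Trauger and Tewari.

### 1.1 Related works

Edelman et al. (2022) gave norm-based bounds that are logarithmic in $T$. They also represented sparse Boolean functions with small norms, using nearly orthogonal encodings whose dimension grows with $T$. Later refinements include Truong (2024), Li et al. (2026), and Sakai and Imaizumi (2026), all of which take the norms as given. Yang et al. (2026) and Dooley et al. (2026) bound VC dimensions instead. Zhu and Chiang (2026) study the volume of the set of weights that compute majority and related functions.

The closest work is by Sanford et al. (2023). They used cyclic polytopes to make one head average any $s$ positions in dimension $O(s)$, and our polynomial construction adapts their idea. Their communication lower bound says that dimension times precision must be $\Omega(s)$, which gives no growth in $T$ for fixed $s$. The sensitivity argument of Hahn (2020) rules out bounded weights but forces only logarithmic growth. Yu et al. (2025) show that too few heads force exponentially many parameters on a retrieval task with real-valued tokens. We know of no earlier superpolynomial norm lower bound for functions of a constant number of bits.

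Limits on which sets can receive the top scores under an inner product are also known (Weller et al., 2025). They do not settle our question, because a network can recover a bit without concentrating attention on it. Indeed, our construction above the threshold uses almost uniform attention.

Our lower bound combines three existing ideas. Lemma 3.1 is an entropy sampling argument in the style of Nisan and Zuckerman (1996). Lemma 3.2 is a form of the shallow cuttings of computational geometry (Clarkson and Shor, 1989; Matoušek, 1992). Lemma 3.3 uses a dyadic low-rank expansion like that of the fast Laplace transform (Rokhlin, 1988).

## 2 BACKGROUND

### 2.1 Notation

Throughout, $d\ge3$, $H\ge1$ and an odd $s$ are fixed, and $T\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d,H,s$. Constants in an exponent written $\Theta(\cdot)$ are absolute. We write $\|\cdot\|$ for the Euclidean norm and $\|W\|_{1,1}$ for the sum of the absolute entries of $W$. Entropy, written $\mathrm{Ent}$, is in nats.

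### 2.2 Sparse Majority

Let $b$ be uniform on $\{0,1\}^T$ and put $\chi_t=2b_t-1$. Let $I$ be an independent uniform $s$-subset of $[T]$. The label is
$$\mathrm{Maj}_I(b)=\operatorname{sign}\sum_{t\in I}\chi_t .$$

Let $A_s(j)$ be the best probability of guessing the label from $\min(j,s)$ of its bits. The best guess is the majority of the observed bits, with ties broken arbitrarily. Hence $A_s(j)=A_s(j-1)$ for even $j\ge2$. Also $A_s(0)=1/2$, and $A_s(j)<1$ exactly when $j<s$.

### 2.3 Self-Attention and Transformers

An *embedding* $\mathcal E$ consists of positional encodings $p_1,\dots,p_T$, bit embeddings $u_0,u_1$, and a [CLS] token $x_0$, all in the unit ball of $\mathbb R^d$. It may depend on $T$ but not on $I$. The other tokens are $x_t=p_t+u_{b_t}$. A head with query $q$ returns
$$y_q(b)=\frac{\sum_{t=0}^Te^{\langle q,x_t\rangle}x_t}{\sum_{t=0}^Te^{\langle q,x_t\rangle}} .$$
As in Trauger and Tewari (2024), a single layer Transformer is
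$$f(b)=\sum_{h=1}^Hw^\top W_{h,c}^\top\,\sigma\big(W_{h,v}^\top y_{q_h}(b)\big),\qquad q_h=W_{h,QK}^\top x_0 .$$
Here $\sigma$ is the ReLU and the hidden width is arbitrary. We say $f$ has *norm at most $B$* if $w$ and every matrix have $\|\cdot\|_{1,1}\le B$. We always take $B\ge1$. The quantities we study are
$$\mathrm{Acc}(\mathcal E,B)=\mathbb E_I\ \max_{f\text{ of norm}\le B}\ \Pr_b\big[\mathrm{Maj}_I(b)f(b)\ge1\big],\qquad \mathrm{Acc}_T(B)=\sup_{\mathcal E}\mathrm{Acc}(\mathcal E,B).$$

Our lower bounds use only that $f=F(y_{q_1},\dots,y_{q_H})$ with
$$\|q_h\|\le B,\qquad |F(y)-F(y')|\le B^3\sum_h\|y_h-y_h'\|. \tag{1}$$
They therefore also hold under spectral norm constraints and, after multiplying $B$ by a constant, under the other norms used by Trauger and Tewari.

We will repeatedly use the following *rounding principle*. Suppose $f$ varies by at most $1$ on each part of a partition of $\{0,1\}^T$. Then some $\pm1$-valued $\hat y$, constant on each part, equals $\operatorname{sign}f$ wherever $|f|\ge1$. In particular, $\Pr[\mathrm{Maj}_If\ge1]\le\Pr[\hat y=\mathrm{Maj}_I]$.

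### 2.4 Tools from Geometry and Information Theory

**Nets** (Haussler and Welzl, 1987). Let $0<\alpha<1/2$. Every finite nonempty family of points in $\mathbb R^d$ has a subfamily of size $O(\alpha^{-1}\log\alpha^{-1})$ that meets every open halfspace containing more than an $\alpha$ fraction of the family.

**Upper bound theorem** (McMullen, 1970; for flags, Billera and Ehrenborg, 2000). A polytope of dimension at most $d$ with $r$ vertices has $O(r^{\lfloor d/2\rfloor})$ facets and $O(r^{\lfloor d/2\rfloor})$ flags. A flag is a maximal chain of nonempty proper faces.

**Shearer's inequality** (Chung et al., 1986). Let $(b_t)_{t\in V}$ have any joint law. If a random set $J\subset V$ contains each element with probability $\mu$, then $\mathbb E_J\,\mathrm{Ent}(b_J)\ge\mu\,\mathrm{Ent}(b_V)$.

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 3 WHAT ONE HEAD CAN READ

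### 3.1 Prediction from a Short Summary

The first lemma says that a summary of $o(T)$ bits does not help to predict a randomly placed sparse majority.

**Lemma 3.1.** *Let $Z=Z(b)$ have entropy at most $S$. For each value $z$, let $\mathcal U_z$ be a family of at most $M$ subsets of $[T]$. Let $U\in\mathcal U_Z$ be a function of $(I,Z)$, and let $\hat y$ be a function of $(I,Z,b_U)$. Then for every $j\ge 0$,*
$$\Pr[\hat y=\mathrm{Maj}_I(b)]\le A_s(j)+\Pr[\,|I\cap U|>j\,]+\sqrt{2MsS/T}.$$

*Proof.* Call $|V|\log2-\mathrm{Ent}(b_V\mid\cdot)$ the deficiency of $b_V$. It is the average KL divergence of the conditional law of $b_V$ from the uniform law. Given $Z=z$, the whole string has deficiency $D_z=-\log\Pr[Z=z]$, and $\mathbb ED_Z\le S$.

Fix $z$ and any set $U'$. By the chain rule, $b_{[T]\setminus U'}$ has deficiency at most $D_z$ given $b_{U'}$ and $Z=z$. By Shearer's inequality, the deficiency of $b_{I\setminus U'}$ under the same conditioning is at most $sD_z/T$ on average over $I$. Summing over $U'\in\mathcal U_z$ and averaging over $z$ shows that $b_{I\setminus U}$ has average deficiency at most $MsS/T$ given $(I,Z,b_U)$.

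By Pinsker's and Jensen's inequalities, replacing $b_{I\setminus U}$ in the label by fresh uniform bits changes the success probability by at most $\sqrt{MsS/(2T)}$. After this replacement, the conditional success probability is at most $g(b_{I\cap U})$. Here $g$ is the probability of the likelier label when the other bits of $I$ are uniform.

Given $(I,Z)$, the set $I\cap U$ is fixed, and $g$ has mean $A_s(|I\cap U|)$ under uniform bits. The estimate above with $U'=\emptyset$ shows that the law of $b_I$ given $(I,Z)$ is on average within $\sqrt{sS/(2T)}$ of uniform. Adding the two errors finishes the proof. ∎

### 3.2 Covering the Queries by Cones

A *chart* consists of a position $t^*\in[T]$, called its *apex*, and vectors $v_1,\dots,v_d\in\mathbb R^d$. Its *cone* is $\{\sum_i\lambda_iv_i:\lambda_i\ge0\}$. Its *list* is
$$C=\{t\in[T]:\langle v_i,p_t\rangle>\langle v_i,p_{t^*}\rangle\text{ for some }i\}.$$
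An *atlas* is a finite set of charts whose cones cover $\mathbb R^d$.

Consider a sequence of positional encodings, one for each $T$. We say it has *reach at most $\nu$* if for every $\eta>0$ there is an $M$ with the following property. For all large $T$ and all $E\subset[T]$ with $|E|\le\sqrt T$, there is an atlas such that:

- it has at most $M$ charts and no apex in $E$;
- at most an $\eta$ fraction of the $(\nu+1)$-subsets of $[T]$ are contained in one of its lists.

**Lemma 3.2.** *Every sequence of positional encodings in $\mathbb R^d$ has reach at most $\lfloor d/2\rfloor$.*

*Proof.* Put $\nu=\lfloor d/2\rfloor$. Take a net $R$ with parameter $\alpha$ for $(p_t)_{t\notin E}$. Let $P$ be its convex hull and $V$ the linear space parallel to $P$.

For each nonempty proper face $G$ of $P$, choose $v_G\in V$ whose maximum over $P$ is attained exactly on $G$. Each flag gives a cone, generated by the vectors $v_G$ of its faces. These cones form a barycentric subdivision of the normal fan, so they cover $V$. Append a basis of $V^\perp$ with every choice of signs, and take the vertex of the flag as apex. If $P$ is a point, use that point and only the signed bases. The result is an atlas with $O((\alpha^{-1}\log\alpha^{-1})^\nu)$ charts.

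Every generator of a chart is maximized over $R$ at the apex. So the $d$ open halfspaces defining its list all miss $R$, and for large $T$ the list has at most $d\alpha T+\sqrt T\le(d+1)\alpha T$ elements. The fraction of $(\nu+1)$-subsets contained in some list is therefore
$$O\big((\alpha^{-1}\log\alpha^{-1})^\nu\,\alpha^{\nu+1}\big)=O(\alpha\log^\nu\alpha^{-1}).$$
This is below $\eta$ for small $\alpha$. ∎

### 3.3 One Summary for a Whole Cone

**Lemma 3.3.** *Fix an embedding, a chart with apex $t^*$ and list $C$, and an integer $\ell\ge\log_2T$. There is a map $\Sigma$ on $\{0,1\}^T$ with $\exp(O(\ell^{2d+1}))$ values such that the following holds. Let $q$ lie in the cone, with $\|q\|\le2^{\ell-1}$, and let $\beta\in\{0,1\}$ maximize $\langle q,u_\beta\rangle$. If $\Sigma(b)=\Sigma(b')$, $b_C=b'_C$ and $b_{t^*}=b'_{t^*}=\beta$, then*
$$\|y_q(b)-y_q(b')\|=O\big((T+\ell^{2d})2^{-\ell}\big).$$

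Appendix A contains the proof.

### 3.4 Observations on Results

For a single query a short summary is immediate, since one can round $y_q(b)$. That is not enough here, because the query is chosen with knowledge of $I$. Lemma 3.3 gives one summary for every query in a cone. Lemma 3.2 needs only a bounded number of cones, so all their summaries can be fixed before $I$ is drawn.

## 4 WEIGHT NORMS FOR SPARSE MAJORITY

### 4.1 Analysis for a Single Layer

We first combine the lemmas into a bound on accuracy.

**Theorem 4.1.** *Suppose the positional encodings of $\mathcal E_T$ have reach at most $\nu$, and $\log B=o(T^{1/(2d+1)})$. Then*
$$\limsup_{T\to\infty}\mathrm{Acc}(\mathcal E_T,B)\le A_s(H\nu).$$

*Proof.* Fix $\eta>0$ and the corresponding $M$. Choose $n=\lfloor\sqrt T/M\rfloor$ atlases in turn, each time letting $E$ be the set of apexes already used. Their apex sets are disjoint. For $\beta\in\{0,1\}$, let $\mathcal A_\beta(b)$ be the first atlas whose apexes all carry the bit $\beta$. Both exist with probability at least $1-2(1-2^{-M})^n=1-o(1)$.

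Choose an integer $\ell=O(\log(BT))$ so large that $2^{\ell-1}\ge BT$ and the error in Lemma 3.3 is at most $1/(HB^3)$. Let $Z(b)$ record the indices of $\mathcal A_0(b)$ and $\mathcal A_1(b)$, together with $\Sigma(b)$ for each of their charts. If either atlas fails to exist, set $Z=\bot$. For fixed $\eta$,
$$\mathrm{Ent}(Z)=O(M\ell^{2d+1})=o(T).$$

Fix a best network for each $I$. Given $I$ and $Z\ne\bot$, let $\beta_h$ maximize $\langle q_h,u_\beta\rangle$, and choose a chart of $\mathcal A_{\beta_h}$ whose cone contains $q_h$. Let $U$ be the union of these $H$ lists, and put $U=\emptyset$ when $Z=\bot$. For each value of $Z$ there are at most $(2M)^H$ possible sets $U$.

By Lemma 3.3 and (1), the network varies by at most $1$ among strings with the same $Z\neq\bot$ and the same $b_U$. The rounding principle gives a predictor $\hat y(I,Z,b_U)$ whose accuracy is at least that of the network minus $o(1)$.

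If $|I\cap U|>H\nu$, then some list of $\mathcal A_0$ or $\mathcal A_1$ contains $\nu+1$ elements of $I$. Since $I$ is independent of $b$, this has probability at most $2\binom s{\nu+1}\eta$. Lemma 3.1 now bounds the accuracy by $A_s(H\nu)+2\binom s{\nu+1}\eta+o(1)$. Let $\eta\to0$. ∎

We can now state the main result.

**Theorem 4.2.** *Let $m=\lceil s/H\rceil$.*

1. *If $B\le T^{1/(5d)}$, then $\mathrm{Acc}_T(B)\to1/2$.*
2. *Suppose $s\le H\lfloor d/2\rfloor$. If $B\le T^{m/(8d)}$, then $\limsup\mathrm{Acc}_T(B)<1$. If $B\ge T^{8m/d}$, then $\mathrm{Acc}_T(B)\to1$.*
3. *Suppose $s>H\lfloor d/2\rfloor$. If $B\ge T^3$ and $\log B=o(T^{1/(2d+1)})$, then*
$$\mathrm{Acc}_T(B)\to A_s\big(H\lfloor d/2\rfloor\big)<1 .$$
4. *For every $s$, there is $B=\exp(O(T^{4/(d-2)}\log T))$ with $\mathrm{Acc}_T(B)=1$. One head suffices.*

The upper bound on accuracy in part 3 follows from Theorem 4.1 and Lemma 3.2, applied to nearly optimal embeddings. Appendix B gives the constructions for parts 2 and 3. Appendix C proves part 4. Appendix D proves part 1 and the first claim of part 2.

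The same threshold governs exact computation.

**Corollary 4.2.1.** *Let $B^*(T)$ be the infimum of the norms that allow every $\mathrm{Maj}_I$ to be computed with margin $1$ on every input, under a common embedding. If $s\le H\lfloor d/2\rfloor$, then $B^*(T)$ is polynomially bounded. Otherwise*
$$\Omega\big(T^{1/(2d+1)}\big)\le\log B^*(T)\le O\big(T^{4/(d-2)}\log T\big).$$

*Proof.* The polynomial bound is in Appendix B, and the upper bound in the display is part 4. If the lower bound failed, then $\log B^*=o(T^{1/(2d+1)})$ along a subsequence. This contradicts Theorem 4.1 and Lemma 3.2. ∎

### 4.2 Consequences for Generalization Bounds

There are only $\binom Ts$ sparse majorities, so $O(s\log T)$ samples suffice to learn one to constant accuracy.

The single layer bound of Trauger and Tewari (2024) divides a polynomial in the weight norms by the square root of the sample size. For a network that attains margin $1$, this polynomial dominates both $\max_h\|q_h\|$ and the Lipschitz constant of $F$, up to constants. These are the only quantities used in Theorem 4.1. Thus, for $s>H\lfloor d/2\rfloor$, that bound needs $\exp(\Omega(T^{1/(2d+1)}))$ samples to be nonvacuous on a norm ball whose accuracy exceeds the plateau by a fixed amount. Even a factor of $\log B$ in a bound then costs a power of $T$.

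### 4.3 Multiple Layers

The threshold is specific to one layer. In the multi-layer model of Trauger and Tewari, a layer sends token $t$ to $\Pi(W_c^\top\sigma(\Pi\sigma(W_v^\top y_t)))$. Here $y_t$ is the attention average with token $t$ as query, and $\Pi$ projects onto the unit ball. The output is a linear function of the final [CLS] token.

**Proposition 4.3.** *For every odd $s$, there is an embedding in dimension $3$ under which two layers, with one head each and hidden width $4s$, compute every $\mathrm{Maj}_I$ with margin $1$ and norm $O(T^3)$.*

The construction is in Appendix E.

## 5 THEORETICAL EXAMPLE: THE SINUSOIDAL ENCODING

For even $d$, the encoding of Vaswani et al. (2017), scaled to unit length, is
$$p_t=\sqrt{2/d}\,\big(\sin\omega_jt,\ \cos\omega_jt\big)_{0\le j<d/2},\qquad\omega_j=10000^{-2j/d}.$$
Its reach is controlled by the rational relations among the frequencies, and it does not grow with $d$.

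**Theorem 5.1.** *The sinusoidal encoding has reach at most $\gcd(d,8)/2\le4$. Hence, for any bit embeddings and [CLS] token, $\log B=o(T^{1/(2d+1)})$ implies*
$$\limsup_{T\to\infty}\mathrm{Acc}(\mathcal E_T,B)\le A_s\big(H\gcd(d,8)/2\big).$$

Appendix F contains the proof. The number four comes from $10000=10^4$.

The experiment of Trauger and Tewari uses this encoding with $d=64$, $H=2$ and $s=9$. Two heads account for at most eight of the nine bits. For all norms in the range of Theorem 5.1, the limiting accuracy is therefore at most
$$A_9(8)=1-\tfrac12\binom84 2^{-8}=\tfrac{221}{256}\approx0.863 .$$
With bounded norms it is at most $1/2$, by part 1 of Theorem 4.2.

These statements are asymptotic, and their constants are far too large to apply at $T\le200$. They are consistent with the reported measurements. They show that flat norms and high accuracy at a fixed margin cannot both persist as $T$ grows.

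## 6 CONCLUSION AND FUTURE WORK

At fixed dimension, the sequence length enters norm-based bounds through the norms that the task requires. For sparse majority and one layer, this cost is polynomial up to sparsity $H\lfloor d/2\rfloor$ and is $\exp(T^{\Theta(1/d)})$ beyond it.

The threshold and the plateau are exact, but the exponents are determined only up to constant factors. Closing the gap between $1/(2d+1)$ and $4/(d-2)$ is open, as is finding the exact plateau for the sinusoidal encoding. It would also be useful to treat dimensions that grow slowly with $T$.

# Appendix

## A Proof of Lemma 3.3

For $t\notin C$ put $g_i(t)=\langle v_i,p_{t^*}-p_t\rangle\ge0$. Ignore the indices $i$ for which $g_i$ vanishes outside $C$. Rescale the other $v_i$ so that $\max_{t\notin C}g_i(t)=1$.

Write $q=\sum_i\lambda_iv_i$ with $\lambda_i\ge0$, and put $\alpha_t=e^{\langle q,p_t-p_{t^*}\rangle}$ for $t\in[T]$. For $t\notin C$,
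$$\alpha_t=\prod_ie^{-\lambda_ig_i(t)},\qquad\sum_i\lambda_ig_i(t)\le2\|q\| .$$
Every term of the sum is nonnegative, so each remaining $\lambda_i$ is at most $2^\ell$.

**Expanding one factor.** Let $\lambda\in[0,2^\ell]$ and $g\in[0,1]$. If $g\le4^{-\ell}$, then $e^{-\lambda g}$ is within $2^{-\ell}$ of $1$. Otherwise $g\in(\gamma/2,\gamma]$ for one $\gamma\in\{1,\frac12,\dots,2^{1-2\ell}\}$, and
$$e^{-\lambda g}=\sum_{j\ge0}e^{-\lambda\gamma}\frac{(\lambda\gamma)^j}{j!}\Big(1-\frac g\gamma\Big)^j .$$
The coefficients are Poisson probabilities, and $0\le1-g/\gamma<1/2$. Dropping the terms with $j\ge\ell$ therefore costs at most $2^{-\ell}$.

So $e^{-\lambda g}$ is within $2^{-\ell}$ of a combination of the $2\ell^2+1$ functions
$$\mathbf 1[g\le4^{-\ell}],\qquad\mathbf 1[\gamma/2<g\le\gamma]\,(1-g/\gamma)^j\quad(0\le j<\ell).$$
These functions do not depend on $\lambda$. The functions, the coefficients and the combination all take values in $[0,1]$.

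**The summary.** Multiplying these approximations gives at most $(2\ell^2+1)^d$ functions $\Phi_k:[T]\setminus C\to[0,1]$, independent of $q$, such that
$$\Big|\alpha_t-\sum_kc_k(q)\Phi_k(t)\Big|\le d\,2^{-\ell}\quad(t\notin C),\qquad c_k(q)\in[0,1].$$
For each $k$ and each $e\in\{0,1\}$, let $\Sigma(b)$ record
$$\sum_{t\notin C,\ b_t=e}\Phi_k(t)\,(1,p_t)\in\mathbb R^{d+1},$$
with every coordinate rounded down to a multiple of $2^{-\ell}$. There are $O(\ell^{2d})$ coordinates, each with at most $2^{\ell+1}T+1$ values. This gives the stated count.

**The error.** Let $b,b'$ be as in the lemma, and put $V_e(b)=\sum_{t:\,b_t=e}\alpha_t(1,p_t)$. The terms with $t\in C$ agree for $b$ and $b'$. Hence, for both values of $e$,
$$\|V_e(b)-V_e(b')\|\le\rho,\qquad\rho=O\big((T+\ell^{2d})2^{-\ell}\big).$$

Write $y_q(b)=N/D$ and $y_q(b')=N'/D'$, after dividing numerators and denominators by $e^{\langle q,p_{t^*}+u_\beta\rangle}$. Token $t\ge1$ now has weight $\alpha_te^{\langle q,u_{b_t}-u_\beta\rangle}$, and the second factor is at most $1$. The [CLS] terms agree. Thus $|D-D'|\le2\rho$ and $\|N-N'\|\le4\rho$.

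The apex has weight $1$, so $D\ge1$. Since $\|y_q(b')\|\le2$,
$$\|y_q(b)-y_q(b')\|\le\frac{\|N-N'\|+2|D-D'|}{D}\le8\rho .\qquad∎$$

## B Constructions with Polynomial Norm

In this section $m$ is any integer with $1\le m\le d/2$. We show that accuracy $A_s(Hm)-o(1)$ is attained with norm at most $\min(T^{8m/d},T^3)$. The choices $m=\lceil s/H\rceil$ and $m=\lfloor d/2\rfloor$ then give the constructions for parts 2 and 3 of Theorem 4.2.

Let $n\ge1$ satisfy $2mn\le d$. Take points $a_1,\dots,a_T\in[0,1/2]^n$ and $a_0=(1,\dots,1)$. Fix $\Delta\in(0,1]$ with $1/\Delta=T^{O(1)}$. For $J\subset[T]$ with $1\le|J|\le m$, define
$$Q_J(z)=\sum_{i=1}^n\prod_{t\in J}(z_i-a_{t,i})^2 .$$
This vanishes at $a_t$ for $t\in J$. Call $J$ *isolated* if $Q_J(a_t)\ge\Delta$ for all $t\in\{0,\dots,T\}\setminus J$.

**The embedding.** Let $p_t=\frac1d(a_{t,i}^j)_{i\le n,\,1\le j\le2m}$, padded with zeros, and let $x_0=p_0$. Put
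$$\Lambda=\Delta^{-1}\log^2T,\qquad\epsilon=\frac1{\Lambda\log T},\qquad u_\beta=\frac{(2\beta-1)\epsilon}{d}\,e_*,$$
where $e_*$ is the coordinate vector of the monomial $z_1^{2m}$.

**One head.** Let $J$ be isolated. The coefficients of $Q_J$ give a query with $\|q\|_1=O(\Lambda)$ and
$$\langle q,p_t\rangle=-\Lambda\big(Q_J(a_t)-Q_J(0)\big).$$
It is realized by $W_{QK}=d\,e_1q^\top$. The bits change each score by $O(\Lambda\epsilon)=o(1)$. So every $t\in J$ gets attention $(1+o(1))/|J|$, and the other tokens together get $O(Te^{-\log^2T})=o(\epsilon)$.

The polynomial $z_1^{2m-|J|}\prod_{t\in J}(z_1-a_{t,1})$ is monic of degree $2m$ and has no constant term. Let $v$ be $d$ times its coefficient vector. Then $\|v\|_1=O(1)$, and $\langle v,x_t\rangle=\epsilon\chi_t$ for $t\in J$. Uniformly in $b$,
$$|J|\,\epsilon^{-1}\langle v,y_q(b)\rangle=\sum_{t\in J}\chi_t+o(1).$$
Since $z=\sigma(z)-\sigma(-z)$, a head with two hidden units and norm $O(\Delta^{-1}\log^3T)$ outputs this value.

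**All heads.** Let $j$ be the largest odd integer not exceeding $\min(s,Hm)$. Split $j$ elements of $I$ into at most $H$ sets of size at most $m$. If these sets are isolated, twice the sum of the head outputs computes the majority of the $j$ bits with margin $1$. Its accuracy is $A_s(j)=A_s(Hm)$.

**Every index set.** Take $n=1$, $a_t=t/(2T)$ for $t\ge1$, and $\Delta=(2T)^{-2m}$. Then every $J$ is isolated. This gives the polynomial bound in Corollary 4.2.1.

**Most index sets.** Take $n=\lfloor d/(2m)\rfloor$, and draw $a_1,\dots,a_T$ independently and uniformly. Put $\delta=T^{-1/n}/\log T$. For each fixed $I$, both of the following hold with probability $1-o(1)$.

- In every coordinate $i$, the numbers $a_{t,i}$ with $t\in I$ are more than $1/\log T$ apart.
- Every $t\notin I$ has a coordinate $i$ with $|a_{t,i}-a_{t',i}|\ge\delta$ for all $t'\in I$. This fails with probability at most $T(4s\delta)^n=o(1)$.

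In the coordinate supplied by the second property, at most one of those distances is below $1/(2\log T)$. The first property also handles the positions in $I\setminus J$. So every $J\subset I$ with $1\le|J|\le m$ is isolated for $\Delta=T^{-2/n}(2\log T)^{-2m}$.

By averaging, one choice of the points works for a $1-o(1)$ fraction of the sets $I$. The norm is $T^{2/n+o(1)}$, and $2/n<\min(8m/d,3)$. ∎

## C Construction Above the Threshold (Theorem 4.2, Part 4)

We place power sums of the input in the digits of one attention average, and recover each relevant bit modulo its own prime.

**The embedding.** Let $n=\lceil T^{1/(d-2)}\rceil$ and $D=dn^2$. Choose distinct $a_t\in\{1,\dots,n\}^{d-2}$ and put $P_t=(a_t,\|a_t\|^2)\in\mathbb Z^{d-1}$. Set
$$p_t=\frac{(P_t,0)}{2D},\qquad u_\beta=\beta e_d,\qquad x_0=e_1 .$$

**Power sums determine the relevant bits.** By Bertrand's postulate there are primes $D<\ell_1<\dots<\ell_s\le2^sD$. Write $\ell=\ell_s$ and $I=\{t_1,\dots,t_s\}$.

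For each $i$, the quantity $\|a_t-a_{t_i}\|^2$ is an affine function of $P_t$ with integer coefficients. Apply the Chinese remainder theorem to each coefficient. This gives integers $k_t=\langle c,P_t\rangle+c_0$, with all coefficients in $[0,\prod_i\ell_i)$, such that
$$k_t\equiv\|a_t-a_{t_i}\|^2\pmod{\ell_i}\qquad\text{for all }t\text{ and }i .$$
The squared distances are less than $D$, so $\ell_i$ divides $k_t$ exactly when $t=t_i$.

Let $S_j(b)=\sum_tb_tk_t^j$, with $0^0=1$. Fermat's little theorem gives
$$S_0(b)-S_{\ell_i-1}(b)\equiv b_{t_i}\pmod{\ell_i}.$$
Thus $S_0,\dots,S_\ell$ determine $b_I$.

**One real number separates the labels.** Choose $N=T^{O(1)}$ with $N\ge\max(1,\,2D\|c\|_1,\,\max_tk_t)$. Put
$$\epsilon=\frac1{6TN^{\ell+1}},\qquad G(b)=\sum_tb_te^{\epsilon k_t}.$$
Suppose $b_I\ne b'_I$, and let $j\le\ell$ be the least index with $S_j(b)\ne S_j(b')$. The power sums are integers, so Taylor's theorem gives
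$$|G(b)-G(b')|\ge\frac{\epsilon^j}{j!}-\frac{eT(\epsilon N)^{j+1}}{(j+1)!}\ge\frac{\epsilon^\ell}{2\,\ell!}.$$

**The network.** Take $q=2D\epsilon\,(c,0)$ and $W_{QK}=e_1q^\top$, so that $\|q\|_1\le1$. All scores lie in $[0,1]$ and do not depend on $b$. The first coordinate of $y_q(b)$ is therefore a constant $\kappa\ge1/(2D)$. The last coordinate is $z(b)=\gamma G(b)\in[0,1]$, for a constant $\gamma\ge e^{-2}/(T+1)$.

Strings with different labels thus have values of $z$ at least $\Delta$ apart, where $\Delta=\exp(-O(\ell^2\log T))$. Divide $[0,1]$ into $\lceil3/\Delta\rceil$ equal closed intervals. If an interval contains some $z(b)$, assign $\mathrm{Maj}_I(b)$ to both its endpoints. The separation makes this consistent. Assign $0$ to the other endpoints and interpolate linearly.

The resulting function equals the label at every $z(b)$. It is a constant plus $O(1/\Delta)$ shifted ReLUs with coefficients $O(1/\Delta)$. The coordinate $\kappa$ supplies the constant and the shifts. The norm is $O(D/\Delta^2)$, and $\ell=O(T^{2/(d-2)})$ gives the claim. ∎

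## D Polynomial Lower Bounds

**Part 1 of Theorem 4.2.** Put $\delta=1/(5HB^4)$, and partition the unit ball into $O(\delta^{-d})$ cells of diameter at most $\delta$. For each cell, let $Z(b)$ count the ones among the positions whose encodings lie in it. Then
$$\mathrm{Ent}(Z)=O(B^{4d}\log T)=o(T).$$

If $Z(b)=Z(b')$, the tokens of $b$ can be matched with those of $b'$ at distance at most $\delta$. Matched scores differ by at most $B\delta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ (Edelman et al., 2022, Corollary A.7), and tokens have norm at most $2$. Hence
$$\|y_{q_h}(b)-y_{q_h}(b')\|\le\delta+4B\delta\le\frac1{HB^3}.$$
By (1), the rounding principle and Lemma 3.1 with $U=\emptyset$, the accuracy is at most $1/2+o(1)$. Making every token equal to $e_1$ allows $f\equiv1$, which attains $1/2$. ∎

**The first claim of part 2.** The case $m=1$ follows from part 1. If $m\ge2$, then $mH<2s$, so $B^{4dH}\le T^{mH/2}\le T^{s-1/2}$.

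Let $c=\mathbb E_b[\mathrm{Maj}_I\chi_t]>0$ for $t\in I$. This depends only on $s$. Fix an embedding, and call $I$ *solved* if some network of norm at most $B$ has accuracy at least $1-c/4$ on it.

The Jacobian of $q\mapsto y_q(b)$ is a covariance matrix of the tokens, so this map is $4$-Lipschitz. Cover the ball of radius $B$ by $O(B^{4d})$ balls of radius $1/(16HB^3)$. Partition the ball of radius $2$ into $O(B^{3d})$ cells of diameter at most $1/(2HB^3)$. For each $H$-tuple of centers $(q'_h)$, let $Z(b)$ record the cells containing the vectors $y_{q'_h}(b)$. Then $\mathrm{Ent}(Z)=O(\log T)$.

Suppose $I$ is solved, and take the tuple nearest to the queries of its network. By (1), the network varies by at most $1$ on each level set of $Z$. So some $\hat y(Z)$ equals $\mathrm{Maj}_I$ with probability at least $1-c/4$. It follows that $\mathbb E[\hat y\chi_t]\ge c/2$ for every $t\in I$. By Pinsker's inequality, each such $b_t$ has mutual information at least $c^2/8$ with $Z$.

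The bits are independent, so their mutual informations with $Z$ sum to at most $\mathrm{Ent}(Z)$. Each tuple therefore has $O(\log T)$ such positions and accounts for $O(\log^sT)$ solved sets. In total, $O(B^{4dH}\log^sT)=o(T^s)$ sets are solved. Hence $\limsup\mathrm{Acc}_T(B)\le1-c/4$. ∎

## E Proof of Proposition 4.3

Let $\theta_t=t/(T+1)$ and $\epsilon=1/(10(T+1))$. Set
$$p_t=\tfrac12(\cos\theta_t,\sin\theta_t,0),\qquad x_0=p_0,\qquad u_\beta=(2\beta-1)\epsilon e_3,$$
and put $\chi_0=0$. With $W_{QK}=T^3\operatorname{diag}(1,1,0)$, the first layer has $\|y_t-x_t\|=e^{-\Omega(T)}$.

For a half-integer $c\in[\frac12,T+\frac12]$, let $v_c=(-\sin\theta_c,\cos\theta_c,0)$. Then $\langle v_c,x_t\rangle=\frac12\sin(\theta_t-\theta_c)$ has the sign of $t-c$ and magnitude greater than $\epsilon$. Therefore
$$\sigma(\langle v_c+e_3,x_t\rangle)-\sigma(\langle v_c-e_3,x_t\rangle)=2\epsilon\chi_t\mathbf 1[t>c].$$

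Use these units with $c=i\pm\frac12$ for each $i\in I$. Scale $W_v$ by $1/(8s)$, so that the projections $\Pi$ have no effect. The first layer then outputs $\frac\epsilon{4s}\chi_t\mathbf 1[t\in I]\,e_1$, up to an error of $e^{-\Omega(T)}$.

The second layer attends uniformly and passes on the first coordinate using two ReLUs. A readout of norm $O(T^2)$ gives $2\sum_{t\in I}\chi_t+o(1)$. ∎

## F Proof of Theorem 5.1

Put $\nu=\gcd(d,8)/2$, $r=d/(2\nu)$ and $a=4/\nu$. Then $\gcd(a,r)=1$ and $\omega_j=10^{-aj/r}$.

**The limiting law of the encodings.** For $0\le i<r$, let $\xi_i$ be the smallest $\omega_j$ with $j\equiv i\pmod r$. The frequencies in this residue class are $10^{al}\xi_i$ for $0\le l<\nu$. After reordering coordinates, $p_t=\Gamma(t\xi)$, where
$$\Gamma(\theta)=\big(\gamma(\theta_0),\dots,\gamma(\theta_{r-1})\big),\qquad\gamma(\phi)=\sqrt{2/d}\,\big(\sin10^{al}\phi,\ \cos10^{al}\phi\big)_{0\le l<\nu}\in\mathbb R^{2\nu}.$$

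The $\xi_i$ are nonzero rational multiples of $1,10^{1/r},\dots,10^{(r-1)/r}$, in some order. These are linearly independent over $\mathbb Q$, because $x^r-10$ is irreducible by Eisenstein's criterion. Since $\pi$ is transcendental, $2\pi,\xi_0,\dots,\xi_{r-1}$ are also linearly independent. By Weyl's theorem, $t\xi$ equidistributes on $(\mathbb R/2\pi\mathbb Z)^r$.

**One block.** Call $\nu+1$ angles *exceptional* if some nonzero linear functional attains its maximum over the curve $\gamma$ at all of them. Let $\rho$ be the probability of this for independent uniform angles.

Every hyperplane meets $\gamma$ at finitely many angles. So $N$ random points of $\gamma$ are almost surely in general position. Their convex hull has $O(N^\nu)$ facets, each containing $2\nu$ of the points. Every exceptional tuple among the $N$ points lies in a facet. Thus $\rho\binom N{\nu+1}=O(N^\nu)$ for all large $N$, which forces $\rho=0$.

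**All blocks.** Let $h(q)=\max_\theta\langle q,\Gamma(\theta)\rangle$ and
$$\psi(\theta^{(0)},\dots,\theta^{(\nu)})=\min_{\|q\|=1}\ \max_{0\le l\le\nu}\big(h(q)-\langle q,\Gamma(\theta^{(l)})\rangle\big).$$
This function is continuous and nonnegative. If it vanishes, some unit $q$ is maximized at all $\nu+1$ points. The blocks are maximized separately, so a nonzero block of $q$ yields an exceptional tuple. Hence $\psi>0$ almost everywhere.

Given $\eta>0$, choose $\delta>0$ such that the closed set $\{\psi\le3\delta\}$ has measure less than $\eta$. By equidistribution, for large $T$ at most an $\eta$ fraction of the $(\nu+1)$-subsets of $[T]$ have $\psi\le3\delta$.

**The atlas.** Cover $\mathbb R^d$ by finitely many cones, each generated by unit vectors $v_1,\dots,v_d$ within $\delta$ of one another. A fine triangulation of the boundary of the $\ell_1$ ball provides such a cover, independently of $T$.

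For each cone, choose an apex $t^*\notin E$ with $\langle v_1,p_{t^*}\rangle>h(v_1)-\delta$. This is possible for large $T$, because a positive fraction of the positions satisfy the inequality.

If $t$ is in the list, then $\langle v_i,p_t-p_{t^*}\rangle>0$ for some $i$. It follows that $\langle v_1,p_t-p_{t^*}\rangle>-2\delta$, and so $h(v_1)-\langle v_1,p_t\rangle<3\delta$. Every $(\nu+1)$-subset of a list therefore has $\psi\le3\delta$. The reach is thus at most $\nu$, and Theorem 4.1 gives the accuracy bound. ∎
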